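# Density-Level Limits of Timestep Allocation for Euler Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Density-level backward error allocates timesteps according to the norms of propagated local defects. These defects are signed, so a better grid might cancel them. We determine how much cancellation is possible for Euler sampling of the exact-score EDM flow. At positive terminal noise, it never improves the order: for every bounded data distribution other than a point mass, in every dimension, the Wasserstein error of every grid is comparable to the sum of its squared steps. It can, however, greatly improve the constant. On the line, the worst-case loss of the square-root allocation rule relative to the best grid is $\exp(\Theta(\sigma_{\min}^{-2}))$, and three data points attain it. At zero terminal noise the order barrier disappears. In dimension at least two, a dense family of finite data sets can each be sampled to arbitrary accuracy with a fixed number of Euler steps, by moving only the timesteps.

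## 1 Introduction

A deterministic diffusion sampler follows an ODE from high noise to low noise. Let $\mu$ be a data distribution in the closed unit ball of $\mathbb R^d$, let $p_\sigma=\mu*\mathcal N(0,\sigma^2I)$, and let $D_\sigma$ be the exact denoiser. The EDM flow (Karras et al., 2022) and its Euler update are

$$
\frac{dx}{d\sigma}=v_\sigma(x)=\frac{x-D_\sigma(x)}{\sigma},
\qquad x_{k+1}=x_k-h_kv_{\sigma_k}(x_k). \tag{1}
$$

Here $\pi=\{\sigma_{\max}=\sigma_0>\dots>\sigma_N=\sigma_{\min}\}$ is the grid and $h_k=\sigma_k-\sigma_{k+1}$. This update is also DDIM (Song et al., 2021). We take $x_0\sim p_{\sigma_{\max}}$, so that discretization is the only source of error, and write $q^\pi$ for the law of $x_N$.

Obzherin and Khrulkov (2026a, Theorems 3 and 4) bound the terminal error through a local residual $R(\sigma)$ and an amplification factor $K(\sigma)$. Minimizing their bound places the nodes at the quantiles of

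$$
n(\sigma)\propto\sqrt{K(\sigma)R(\sigma)}. \tag{2}
$$

They point out that this optimality concerns a surrogate. The surrogate adds the norms of the defects, while the sampler adds the defects themselves. We therefore study the true optimum

$$
e_N(\mu)=\inf\{W_2(q^\pi,p_{\sigma_{\min}}):\ \pi\text{ has at most }N\text{ steps}\}.
$$

The grid may be irregular and may depend on $\mu$ and $N$ in any way.

**Contributions.**

1. **A barrier for every data distribution.** If $\sigma_{\min}>0$, then $e_N(\mu)\asymp1/N$ for every bounded $\mu$ that is not a point mass (Theorem 1). The proof uses an exact density identity and needs no small-step assumption.
2. **Mode defects.** For finite data, we compute how Euler moves probability between modes at low noise (Proposition 3). The direction can be opposite to that at high noise.
3. **The price of the square-root rule.** On the line, rule (2) loses at most a factor $e^{C/\sigma_{\min}^2}$, and it can lose $e^{c/\sigma_{\min}^2}$ even when amplification is known exactly (Theorem 2).
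4. **Finite-step sampling.** If $\sigma_{\min}=0$ and $d\ge2$, then $e_N(\mu)=0$ at some finite $N$ for a dense set of $\mu$ (Theorem 3). Consequently, for Baire-generic data, no prescribed rate is a lower bound.

> **Two regimes.** With early stopping, a schedule can change only the constant in Euler's error. Without early stopping, a schedule can remove the error at a finite budget.

## 2 Related Work and Positioning

**Schedule optimization.** Timesteps have been chosen by optimizing error bounds or by learning (Sabour et al., 2024; Tong et al., 2025; Jo and Choi, 2026; Wainwright, 2026). Mesh selection from propagated local errors goes back at least to Morrison (1962). Signed error expansions for a scalar observable are classical in adaptive integration (Moon et al., 2003), and so is the idea that their terms can cancel. Our question is whether they can cancel for an entire output law.

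**Upper and lower bounds.** First-order upper bounds are known for general data (Li et al., 2024). Brosse and Dalalyan (2026) analyze local error and amplification for (1), and Zhang (2026) studies accuracy as the terminal noise vanishes. The grid-wise lower bounds that we know come from special targets, chiefly Gaussians, where the update is linear (Sabour et al., 2024; Pierret and Galerne, 2025). Xun and Price (2026) prove worst-case query bounds with inexact scores. Theorem 1 holds separately for each bounded target, with exact scores.

**Density defects and exactness.** We use the local density defect of Obzherin and Khrulkov (2026a). Proposition 2 adapts the weak Euler expansion, as in Liu et al. (2026), to the indicator of a mode. Wan et al. (2025) describe how exact trajectories converge to finite data. Obzherin and Khrulkov (2026b) obtain finite-step exactness for affine families by changing the velocity field. Theorem 3 keeps the field and the update fixed.

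## 3 Exact Density Ratio of an Euler Grid

**Analytic setting.** Put $s=1/\sigma$ and $y=sx$. The posterior of the data point $\xi$ given $y$ is proportional to $e^{s\langle y,\xi\rangle-s^2|\xi|^2/2}\mu(d\xi)$. Write $\mathbb E$, $D$ and $\Gamma$ for its expectation, mean and covariance. Then (1) becomes

$$
y'(s)=D,\qquad y_{k+1}=y_k+\eta_kD,\qquad \eta_k=s_{k+1}-s_k .
$$

We have $\nabla_yD=s\Gamma\succeq0$ and $\operatorname{tr}\Gamma\le1$. A step between positive noise levels is thus a diffeomorphism in $y$, with Lipschitz constant at most $1+\eta_ks_k$ and a 1-Lipschitz inverse. Differentiating the posterior gives the material acceleration

$$
a_\sigma=\frac{d^2x}{d\sigma^2}=s^3y'',\qquad
y''=\operatorname{Cov}\bigl(\xi,\ \langle y+sD,\xi\rangle-s|\xi|^2\bigr). \tag{3}
$$

The relative density defect satisfies, uniformly in $\mu$,

$$
\varphi_\sigma:=\frac{\nabla\cdot(p_\sigma a_\sigma)}{2p_\sigma},
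\qquad |\varphi_\sigma(x)|\le C\sigma^{-C}(1+|x|)^2. \tag{4}
$$

Let $\Phi_{\sigma\to\tau}$ be the exact flow. Since $v_\sigma$ is a conditional expectation of standard Gaussian noise, $\|v_\sigma\|_{L^2(p_\sigma)}\le\sqrt d$. Hence $\Phi_{\sigma\to0}$ exists almost everywhere, sends $p_\sigma$ to $\mu$, and obeys

$$
\|\Phi_{\sigma\to0}-\Phi_{\sigma\to\tau}\|_{L^2(p_\sigma)}\le\tau\sqrt d. \tag{5}
$$

**Proposition 1 (Exact density ratio).** *Let $\sigma_{\min}>0$. Set $\Xi=\langle y-s\xi,\xi-D\rangle-\frac\eta2|\xi-D|^2$ and*

$$
\Lambda(s,\eta,y)=\log\mathbb E e^{\eta(\Xi-\mathbb E\Xi)}-\frac{\eta^2}{2}\operatorname{tr}\Gamma+\log\det(I+\eta s\Gamma)-\eta s\operatorname{tr}\Gamma. \tag{6}
$$

*Along every Euler trajectory,*

$$
\log\frac{p_{\sigma_{\min}}(x_N)}{q^\pi(x_N)}=\sum_k\Lambda(s_k,\eta_k,y_k). \tag{7}
$$

*The function $\Lambda/\eta^2$ is smooth up to $\eta=0$, and its absolute value is at most $C(1+|y|^2)$. As $h\to0$, $\Lambda/h^2\to-\varphi_\sigma(x)$ locally uniformly.*

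*Proof.* We have $y+\eta D-(s+\eta)\xi=(y-s\xi)-\eta(\xi-D)$. So one step multiplies the exact density of $y$, evaluated along the trajectory, by $\mathbb Ee^{\eta\Xi}$. It divides the numerical density by $\det(I+\eta s\Gamma)$. Since $\mathbb E\Xi=-(s+\eta/2)\operatorname{tr}\Gamma$, telescoping gives (7).

Expression (6) vanishes to second order at $\eta=0$, and Hoeffding's lemma gives the bound. Finally, the Euler map equals the exact map minus $h^2a_\sigma/2$, up to $O(h^3)$ in $C^1_{\rm loc}$. This identifies the limit. ∎

## 4 First-Order Barrier at Positive Terminal Noise

**Theorem 1 (Barrier for all data and all grids).** *Let $\mu$ have bounded support and not be a point mass, and let $0<\sigma_{\min}<\sigma_{\max}<\infty$. There are $c,C>0$, depending only on these data, such that every grid satisfies*

$$
c\sum_kh_k^2\ \le\ W_1(q^\pi,p_{\sigma_{\min}})\ \le\ W_2(q^\pi,p_{\sigma_{\min}})\ \le\ C\sum_kh_k^2 .
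$$

*The lower bound also holds in total variation. In particular, $e_N(\mu)\asymp1/N$.*

The first term of (6) is nonnegative, and the others are $O(\eta^2\operatorname{tr}\Gamma)$. Appendix A starts Euler on a ray pointing outward from an extreme data point. After a suitable average along this ray, the first term dominates at all noise levels and for all step lengths. Every step then lowers the same average of the log density ratio, so no step can compensate for another.

## 5 Mode Defects of Finite Data

Let $\mu=\sum_{j=1}^mw_j\delta_{z_j}$ with all $w_j>0$. The basin $B_j(\sigma)=\Phi_{\sigma\to0}^{-1}(z_j)$ has $p_\sigma$-mass $w_j$.

**Definition 1 (Mode defect).** The mode defect is the vector with entries

$$
g_j(\sigma)=\int_{B_j(\sigma)}\varphi_\sigma\,dp_\sigma .
$$

It lies in $\mathcal V=\{u\in\mathbb R^m:\sum_ju_j=0\}$.

A *profile* is a continuous positive function $n$ of $\sigma$. Its $N$-step *quantile grid* divides $Z_n=\int n$ into $N$ equal parts.

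**Proposition 2 (Error in the mode weights).** *Fix $\tau>0$. For the quantile grids of a profile on $[\tau,\sigma_{\max}]$,*

$$
N\bigl(q^\pi(B_j(\tau))-w_j\bigr)\longrightarrow Z_n\int_\tau^{\sigma_{\max}}\frac{g_j}{n}\,d\sigma ,
$$

*uniformly over compact families of profiles.*

**Proposition 3 (Low-noise mode defect).** *Let $m\ge3$ and $\ell_{ij}=|z_i-z_j|$. Let $r_3$ be the least radius of a ball containing three atoms. For each $r<r_3$, as $\sigma\to0$,*

$$
g_j(\sigma)=\sum_{i\ne j}F_{ji}(\sigma)+O\bigl(e^{-r^2/(2\sigma^2)}\bigr),
$$

*where $F_{ij}=-F_{ji}$ and*

$$
F_{ji}(\sigma)=\sqrt{\frac2\pi}\,\frac{\sqrt{w_iw_j}}{\sigma\ell_{ij}}\,\log\frac{w_j}{w_i}\;e^{-\ell_{ij}^2/(8\sigma^2)}\bigl(1+O(\sigma^2)\bigr). \tag{8}
$$

*The estimates are uniform over weights bounded away from zero.*

Late steps therefore move mass toward the heavier of two neighboring atoms. Both propositions are proved in Appendix B.

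## 6 The Price of Residual-Based Allocation

Let $d=1$. The gradient projection is then the identity, so $R(\sigma)=\frac12\|a_\sigma\|_{L^2(p_\sigma)}$. With $\Phi=\Phi_{\sigma\to\sigma_{\min}}$, the propagated defect is

$$
G_\sigma=\tfrac12(\Phi'a_\sigma)\circ\Phi^{-1}\in L^2(p_{\sigma_{\min}}).
$$

We allow two choices of $K$ in (2). One is the operator norm between the weighted $\dot H^{-1}$ spaces, $K=\sup\Phi'$. The other is the exact amplification of the actual defect, $K=\|G_\sigma\|/R$. Let $\pi_N$ be the quantile grid for either choice.

**Theorem 2 (Sharp loss of the square-root rule).**

*(a) There is a universal $C$ such that, for every $\mu$ on $[-1,1]$ other than a point mass, every $0<\sigma_{\min}\le\frac12$ and every $\sigma_{\max}\in[1,80]$,*

$$
\limsup_{N\to\infty}\frac{W_2(q^{\pi_N},p_{\sigma_{\min}})}{e_N(\mu)}\le e^{C/\sigma_{\min}^2}.
$$

*(b) Let $\mu=\frac25\delta_{-1}+\frac15\delta_0+\frac25\delta_1$. For every sufficiently small $\sigma_{\min}>0$, at least one of $\sigma_{\max}\in\{40,80\}$ gives*

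$$
\liminf_{N\to\infty}\frac{W_2(q^{\pi_N},p_{\sigma_{\min}})}{e_N(\mu)}\ge e^{1/(17\sigma_{\min}^2)}.
$$

In this example, early steps move mass to the central atom and late steps move it back. A good grid matches the two transfers. Any unmatched mass must cross a region of exponentially small density. Appendix C gives the proof.

## 7 Finite-Step Sampling at Zero Terminal Noise

Now let $\sigma_{\min}=0$ and fix any $\sigma_{\max}>0$. The last Euler step outputs the denoiser.

**Definition 2 (Balanced data).** A finite data distribution is *balanced* if the nonnegative combinations of the vectors $g(\sigma)$, $0<\sigma\le\sigma_{\max}$, fill $\mathcal V$.

**Theorem 3 (Arbitrary accuracy at a finite budget).**

*(a) If $\mu$ is balanced, then $e_N(\mu)=0$ for some finite $N$.*

*(b) Being balanced is preserved by small changes of the atoms and weights.*

*(c) For $d\ge2$, balanced distributions are $W_2$-dense among all distributions on the unit ball.*

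In (a), all nodes but the last positive one are fixed, and the error tends to zero as that node tends to zero. By (b), the result does not rest on a symmetry of the data.

For (c), we place atoms along a closed curve. Small changes of the spacings and weights give each direction of $\mathcal V$ its own noise level. A larger step at that level undoes the corresponding component of the earlier error.

**Corollary 1 (No generic lower bound).** *Let $d\ge2$ and let $\varepsilon_N>0$ be any sequence. For a residual set of distributions $\mu$ on the unit ball, $e_N(\mu)<\varepsilon_N$ for infinitely many $N$. This set contains atomless distributions of full support.*

Finite support alone does not give such behavior.

**Proposition 4 (Two unequal atoms).** *If $\mu=w_-\delta_{-1}+w_+\delta_1$ on the line, with $w_+>w_->0$, then $e_N(\mu)\ge cN^{-1/2}$.*

The three results are proved in Appendix D.

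> **Scope.** All results concern Euler steps with exact scores. Theorem 2 compares limits as $N\to\infty$. We do not bound the budget in Theorem 3, and it may be very large. The constant in Theorem 1 is not explicit for $d\ge2$, and we do not prove Theorem 3(c) for $d=1$.

## 8 Conclusion

At positive terminal noise, the first-order rate predicted by density-level backward error is optimal for every bounded target other than a point mass. The constant delivered by the square-root rule can be exponentially far from optimal, because the rule discards the signs of the defects. At zero terminal noise, those signs allow a finite grid to correct all mode weights for a dense family of targets.

## Appendix A. Proof of the First-Order Barrier

In this appendix, $\widetilde X$ denotes an independent copy of $X$. Let $H(x)=\min(x^2,|x|)$. It satisfies $H(x+y)\le4H(x)+4H(y)$, and $H(bx)\ge\min(b,b^2)H(x)$ for $b>0$.

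### A.1 Two scalar lemmas

**Lemma 1.** *There is a universal $c>0$ such that $\log Ee^{X-EX}\ge c\,EH(X-\widetilde X)$ for every bounded $X$.*

*Proof.* Put $Y=X-EX$ and $b=EH(Y)$, so that $EH(X-\widetilde X)\le8b$. The inequality $e^y\ge1+y+H(y)/e$ gives $Ee^Y\ge1+b/e$. This suffices if $b\le4$. If $b>4$, then $EY_+=E|Y|/2\ge b/2$, and Jensen's inequality gives $Ee^Y\ge e^{b/2}-1\ge e^{b/4}$. ∎

Let $U\ge0$ be bounded and nonconstant, with essential infimum $0$. Let $P_t$ and $E_t$ refer to its law tilted by $e^{-tU}$. Put

$$
L(t)=Ee^{-tU},\qquad f(t)=E_tU,\qquad Q(t)=E_tH\bigl(t(U-\widetilde U)\bigr).
$$

Then $f=-(\log L)'$, $f'=-\operatorname{Var}_tU$, and $f$ decreases to $0$.

**Lemma 2.** *For any $M>0$ and $0<\underline s<\bar s$, there is a finite positive measure $\omega$, with compact support in $(0,\infty)$, such that*

$$
\inf_{s\in[\underline s,\bar s]}\int\bigl(Q(s\rho)-Mf(s\rho)\bigr)\,\omega(d\rho)>0 .
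$$

*Proof.* By continuity, positivity for each $s$ is enough. Set $I(T)=\int_T^{2T}Q(t)\,dt/t$.

*Case 1: $\alpha=P(U=0)>0$.* Then $Q(t)\ge\alpha E[e^{-tU}H(tU)]$ and $f(t)\le\alpha^{-1}E[Ue^{-tU}]$. For $u>0$, restricting the integral to $t\ge T+1/u$ gives

$$
\int_T^\infty e^{-tu}H(tu)\,dt\ge Te^{-Tu-1}=\frac Te\int_T^\infty ue^{-tu}\,dt .
$$

Thus $\int_T^\infty Q\ge(\alpha^2T/e)\int_T^\infty f$, and the last integral is finite and positive. Fix $\rho_0>eM/(\alpha^2\underline s)$. For each $s$, some $\rho_1$ satisfies

$$
\int_{\rho_0}^{\rho_1}Q(s\rho)\,d\rho>M\int_{\rho_0}^\infty f(s\rho)\,d\rho .
$$

This condition is open in $s$ and monotone in $\rho_1$, so one $\rho_1$ serves all $s$. Take Lebesgue measure on $[\rho_0,\rho_1]$.

*Case 2: $\limsup_{T\to\infty}I(T)>0$.* Take $\omega=d\rho/\rho$ on $[T/\bar s,2T/\underline s]$. The integral of $Q$ is at least $I(T)$. The integral of $f$ is at most $f(T\underline s/\bar s)\log(2\bar s/\underline s)$, which tends to $0$. A suitable large $T$ works.

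*Case 3: $P(U=0)=0$ and $I(T)\to0$.* We first show that $tf(t)$ is bounded. If $\chi$ has values in $[0,1]$ and is $t$-Lipschitz, then

$$
\Bigl|\frac d{dt}E_t\chi(U)\Bigr|=|\operatorname{Cov}_t(U,\chi(U))|\le\frac{Q(t)}{2t}. \tag{9}
$$

Choose $t_j\in[2^j,2^{j+1}]$ with $Q(t_j)\to0$. Averaging over $\widetilde U$ gives $u_j\ge0$ with $E_{t_j}H(t_j(U-u_j))\le Q(t_j)$. For $\chi_j=\min(t_j|U-u_j|,1)$ we get $E_{t_j}\chi_j\to0$, and (9) gives $E_{t_{j+1}}\chi_j\to0$.

For large $j$, some value of $U$ therefore has both $\chi_j<1$ and $\chi_{j+1}<1$. Hence $|u_j-u_{j+1}|\le\frac32\,2^{-j}$. Also $u_j\to0$, because $f\to0$. It follows that $u_j\le3\cdot2^{-j}$ and $P_{t_j}(t_jU\le7)\ge\frac12$. Consequently

$$
t_jf(2t_j)\le\log\frac{L(t_j)}{L(2t_j)}\le7+\log2 .
$$

Since $f$ is decreasing, $tf(t)\le A$ for all $t$ and some $A$.

Now $L(t/2)\le2^AL(t)$. Using $U+\widetilde U\ge|U-\widetilde U|$ and $x^2e^{-|x|}\le H(x)$, we obtain

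$$
t^2|f'(t)|\le\frac{4^A}{2}E_{t/2}\Bigl[t^2(U-\widetilde U)^2e^{-t|U-\widetilde U|/2}\Bigr]\le2\cdot4^AQ(t/2).
$$

Moreover, $\int_0^Tt|f'|\,dt=-\log L(T)-Tf(T)\to\infty$, because $P(U=0)=0$. So $\int_1^\infty Q\,dt/t=\infty$, whereas $\int_1^\infty f\,dt/t<\infty$. Take $\omega=d\rho/\rho$ on $[1,T]$ with $T$ large. ∎

### A.2 Proof of Theorem 1

Constants below do not depend on the grid or on $\rho$. Put $\underline s=1/\sigma_{\max}$, $\bar s=1/\sigma_{\min}$ and $S=\sum\eta_k^2\asymp\sum h_k^2$.

**Upper bound.** By (3), $|y''|\le C(1+|y|)$, and $D$ is bounded and Lipschitz. Gronwall's inequality gives $|y_N-y(\bar s)|\le CS(1+|y_0|)$.

**Choice of ray.** Scale the support into the unit ball. Take a support point of largest norm, let $\theta$ be its direction, and translate this point to the origin. The update commutes with translations of the data. With $U=-\langle\theta,\xi\rangle$, we now have $|\xi|^2\le2U$ on the support. So $U$ satisfies the hypotheses of Lemma 2.

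**One step.** Start Euler at $y_0=\rho\theta$. Then $|y_k-\rho\theta|\le C$. The posterior at step $k$ therefore has density between $1/C$ and $C$ relative to $\mu$ tilted by $e^{-s_k\rho U}$. In particular,

$$
\operatorname{tr}\Gamma\le\mathbb E|\xi|^2\le Cf(s_k\rho).
$$

Up to a term independent of $\xi$, $\Xi$ equals $-\rho U$ plus a $C$-Lipschitz function of $\xi$. Lemma 1 and the properties of $H$ give

$$
\log\mathbb Ee^{\eta_k(\Xi-\mathbb E\Xi)}\ge\eta_k^2\bigl(c\,Q(s_k\rho)-C\operatorname{tr}\Gamma\bigr).
$$

Since $\log(1+x)\ge x-x^2/2$ for $x\ge0$, the other terms of (6) sum to at least $-C\eta_k^2\operatorname{tr}\Gamma$. Hence, for some fixed $M$,

$$
\Lambda(s_k,\eta_k,y_k)\ge c\,\eta_k^2\bigl(Q(s_k\rho)-Mf(s_k\rho)\bigr).
$$

**All steps.** Sum over $k$ and integrate against the measure of Lemma 2. For some $\rho$ in a fixed compact set, the right side of (7) is at least $cS$ at $y_0=\rho\theta$.

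On bounded sets this right side is $CS$-Lipschitz in $y_0$, because $\Lambda/\eta^2$ is smooth and the maps $y_0\mapsto y_k$ are uniformly Lipschitz. So it is at least $cS/2$ on a ball of fixed radius. The inverse Euler map is 1-Lipschitz, so the image of this ball contains a ball of the same radius.

Returning to $x$, we have $q^\pi\le e^{-cS/2}p_{\sigma_{\min}}$ on a ball of fixed radius inside a fixed compact set. Since $S$ is bounded, $p_{\sigma_{\min}}-q^\pi\ge c'S$ there. Testing with the indicator of the ball gives the total variation bound. Testing with the distance to its complement gives the $W_1$ bound.

Finally, $\sum h_k^2\ge(\sigma_{\max}-\sigma_{\min})^2/N$, with equality for the uniform grid. ∎

## Appendix B. Mode Defect Asymptotics

### B.1 Proof of Proposition 2

Let $x_\sigma$ be the exact trajectory that ends at $x$ at noise $\tau$. Since the flow transports both the measure and the basins,

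$$
g_j(\sigma)=\int_{B_j(\tau)}\varphi_\sigma(x_\sigma)\,dp_\tau(x). \tag{10}
$$

In particular, $g$ is continuous in $\sigma$.

The quantile grid has $h_k=Z_n(1+o(1))/(Nn(\sigma_k))$, and the Euler trajectory ending at $x$ converges to $x_\sigma$. By Proposition 1,

$$
N\Bigl(\frac{q^\pi}{p_\tau}(x)-1\Bigr)\longrightarrow Z_n\int\frac{\varphi_\sigma(x_\sigma)}{n(\sigma)}\,d\sigma .
$$

The left side is bounded in absolute value by $C(1+|x|^2)e^{C(1+|x|^2)/N}$. Since $p_\tau$ has Gaussian tails, dominated convergence and (10) prove the claim. The argument also applies along any convergent sequence of profiles, which gives uniformity. ∎

### B.2 Proof of Proposition 3

Write $p_k$ for the component of $p_\sigma$ at $z_k$, including its weight. A superscript $ij$ refers to the mixture $p_i+p_j$.

**Two atoms.** The two-atom problem is one-dimensional up to Gaussian factors. Place $z_j$ at $-\ell/2$ and $z_i$ at $\ell/2$, and put $\vartheta=\log(w_j/w_i)$. The basin of $z_j$ is a half-space $S_{ji}(\sigma)$. By conservation of mass, its boundary position $b(\sigma)$ solves

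$$
w_j\,\mathsf T\Bigl(\frac{\ell/2+b}{\sigma}\Bigr)=w_i\,\mathsf T\Bigl(\frac{\ell/2-b}{\sigma}\Bigr),
$$

where $\mathsf T$ is the Gaussian tail function. For $u>0$,

$$
\mathsf T(u)=\frac{e^{-u^2/2}}{u\sqrt{2\pi}}\int_0^\infty e^{-t-t^2/(2u^2)}\,dt. \tag{11}
$$

Taking logarithms turns the equation into $\ell b=\sigma^2(\vartheta+Y(b,\sigma^2))$. Here $Y$ is odd in $b$ and smooth up to $\sigma^2=0$.

By the implicit function theorem, $b$ is smooth in $(\sigma^2,\vartheta)$. It vanishes when either argument vanishes. So $b$ equals $\sigma^2\vartheta$ times a smooth function whose value at $\sigma=0$ is $1/\ell$, and

$$
\ddot b=\frac{2\vartheta}{\ell}\bigl(1+O(\sigma^2)\bigr).
$$

The one-dimensional mixture density at $b$ is $2\sqrt{w_iw_j}\,(\sigma\sqrt{2\pi})^{-1}e^{-\ell^2/(8\sigma^2)}(1+O(\sigma^2))$. The curve $b$ is a trajectory, so its acceleration is $\ddot b$. With $\nu$ the outward normal, the flux

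$$
F_{ji}:=\frac12\int_{\partial S_{ji}}p^{ij}a^{ij}\cdot\nu
$$

therefore satisfies (8).

**A polyhedral basin.** Let $P_j(\sigma)=\bigcap_{i\ne j}S_{ji}(\sigma)$, and let $p_{(3)}(x)$ be the third largest component at $x$. Of any three atoms, one lies at distance at least $r_3$ from $x$. Thus the integral of $\sigma^{-C}(1+|x|)^Cp_{(3)}$ over any hyperplane is $O(e^{-r^2/(2\sigma^2)})$ for every $r<r_3$. Call such a quantity *negligible*.

Because $b=O(\sigma^2)$, we have $p_i\asymp p_j$ on $\partial S_{ji}$. Likewise $p_k\le Cp_j$ inside $S_{jk}$, and $p_j\le Cp_k$ outside it. Therefore

$$
\sum_{k\ne i,j}p_k\le Cp_{(3)}\ \text{ on }\partial S_{ji}\cap\overline{P_j},
\qquad
p_i+p_j\le Cp_{(3)}\ \text{ on }\partial S_{ji}\setminus\overline{P_j}. \tag{12}
$$

As the noise vanishes, $P_j$ tends to the Voronoi cell of $z_j$. So almost every trajectory starting in $B_j(\sigma)\triangle P_j(\sigma)$ meets $\partial P_j$ at a smaller noise level. By the area formula, the mass of these trajectories is at most the absolute flux through the moving faces. Face $ji$ moves with normal velocity $v^{ij}\cdot\nu$, so

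$$
p_\sigma(B_j\triangle P_j)\le\sum_{i\ne j}\int_0^\sigma\!\int_{\partial S_{ji}(\tau)\cap\overline{P_j(\tau)}}p_\tau\,|v_\tau-v_\tau^{ij}|\ d\tau .
$$

The integrand is at most $2\tau^{-1}\sum_{k\ne i,j}p_k$. By (12), this mass is negligible. Using (4) on $|x|\le3$ and Gaussian tails elsewhere, we may replace $B_j$ by $P_j$ in the definition of $g_j$.

The divergence theorem now gives $\frac12\int_{\partial P_j}p_\sigma a_\sigma\cdot\nu$. By (3), $a_\sigma$ is a polynomial in the posterior weights, with coefficients $O(\sigma^{-4}(1+|x|))$. Hence

$$
|p_\sigma a_\sigma-p^{ij}a^{ij}|\le C\sigma^{-4}(1+|x|)\sum_{k\ne i,j}p_k .
$$

The first part of (12) lets us use the two-atom integrand on each face. The second part lets us extend each face to its hyperplane. Both errors are negligible, and the result is $\sum_iF_{ji}$. ∎

### B.3 Continuity in the data

**Lemma 3.** *For $\sigma>0$ and bounded Lipschitz $\psi$, the functional*

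$$
\mathcal L_\psi(\mu)=\int\psi(\Phi_{\sigma\to0})\,\varphi_\sigma\,dp_\sigma
$$

*is weakly continuous on distributions in the unit ball. For finite data it equals $\sum_j\psi(z_j)g_j(\sigma)$. In particular, $g(\sigma)$ is continuous in the atoms and weights.*

*Proof.* By (4), (5) and Cauchy–Schwarz, replacing $\Phi_{\sigma\to0}$ by $\Phi_{\sigma\to\tau}$ changes the integral by $O(\tau)$, uniformly in $\mu$. For fixed $\tau>0$, weak convergence of the data gives locally uniform convergence of the densities, fields and flows. Dominated convergence proves continuity. For the last claim, take $\psi$ equal to one near one atom and zero near the others. ∎

## Appendix C. Proof of Theorem 2

On the line, the exact map and the Euler map are increasing. So $W_2$ equals their $L^2$ distance. The classical global error expansion (Hairer et al., 1993, §II.8) states that, on a quantile grid,

$$
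x_N-x(\sigma_{\min})=-\sum_kh_k^2\,G_{\sigma_k}(x(\sigma_{\min}))+O(N^{-2}).
$$

The remainder grows at most polynomially in $x_0$, since $v$ is globally Lipschitz and its derivatives have polynomial growth. Thus, for every profile,

$$
N\,W_2(q^\pi,p_{\sigma_{\min}})\longrightarrow\mathcal C[n]:=Z_n\Bigl\|\int\frac{G_\sigma}{n(\sigma)}\,d\sigma\Bigr\|. \tag{13}
$$

### C.1 Upper bound on the loss

Let $\bar s=1/\sigma_{\min}\ge2$ and let $V$ be the variance of $\mu$. Bounding the posterior density relative to $\mu$, and using $|\operatorname{Cov}(\xi,\xi^2)|\le2\Gamma$ in (3), gives

$$
e^{-2s|y|-s^2}V\le\Gamma\le e^{2s|y|+s^2}V,\qquad |y''-y\Gamma|\le3s\Gamma. \tag{14}
$$

Hence $R\le e^{C\bar s^2}V$. Also $\Phi'=(\sigma_{\min}/\sigma)\exp\int s\Gamma\,ds\le e^{\bar s^2/2}$. For either choice of $K$ we have $\|G_\sigma\|\le KR$, so

$$
\mathcal C[\sqrt{KR}]\le\Bigl(\int\sqrt{KR}\Bigr)^2\le e^{C\bar s^2}V .
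$$

Now take any grid and any $y_0\in[4\bar s+1,4\bar s+2]$. This interval has probability at least $e^{-C\bar s^2}$. The exact trajectory stays in $[3\bar s+1,5\bar s+2]$, where (14) gives $y''\ge e^{-C\bar s^2}V$. Since $D$ increases in $y$, induction yields

$$
y(\bar s)-y_N\ge\tfrac12e^{-C\bar s^2}V\sum_k\eta_k^2 .
$$

As $\sum\eta_k\ge1$, we get $e_N\ge e^{-C'\bar s^2}V/N$. This proves (a).

### C.2 The three-point example

**Signs.** Let $b(\sigma)$ be the $3/5$-quantile of $p_\sigma$. The central basin is $(-b,b)$, and its mode defect is $g_0(\sigma)=(p_\sigma a_\sigma)(b(\sigma))$.

In the variable $y$, this quantile starts at $s=0$ from the standard Gaussian $3/5$-quantile, which exceeds $1/4$. Since $|y'|\le1$, we have $y>3s$ for $\sigma\ge20$. By (14), $g_0>0$ on $[20,80]$. By Proposition 3, $g_0$ is negative for small $\sigma$ and tends to $0$.

**A cancelling profile.** Let $1/n$ be $1$ plus nonnegative multiples of two fixed bumps, one supported where $g_0>0$ and one where $g_0<0$. For either value of $\sigma_{\max}$, we can arrange $\int g_0/n=0$ with coefficients bounded independently of small $\sigma_{\min}$.

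Write $p=p_{\sigma_{\min}}$. Transport of the density gives

$$
p(x)G_\sigma(x)=\tfrac12(p_\sigma a_\sigma)(x_\sigma). \tag{15}
$$

So $J=p\int G_\sigma n^{-1}d\sigma$ vanishes at $\pm b(\sigma_{\min})$ and at infinity. Moreover $J'/p=\int\varphi_\sigma(x_\sigma)n^{-1}d\sigma$, whose $L^2(p)$ norm is at most $C\sigma_{\min}^{-C}$ by (4).

The quantile equation and (11) give $b=\frac12+O(\sigma^2)$. On each basin, $p$ is therefore within a constant factor of a Gaussian density of variance $\sigma_{\min}^2$. Its restriction to that interval has Poincaré constant $O(\sigma_{\min}^2)$. Integration by parts and duality on each basin yield

$$
\int J^2/p\le C\sigma_{\min}^2\|J'/p\|_{L^2(p)}^2 .
$$

By (13),

$$
\limsup_N Ne_N\le C\sigma_{\min}^{-C}. \tag{16}
$$

**The square-root rule.** Put

$$
A^2=\int_{1/4}^{3/4}\frac{dx}{p}=\exp\frac{1+o(1)}{8\sigma_{\min}^2}.
$$

Points of $[1/4,3/4]$ have quantile level $3/5+o(1)$. By (15), $pG_\sigma\ge c$ on this interval, uniformly for $\sigma\in[20,80]$.

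For these $\sigma$ we also have $\|G_\sigma\|\le CA$. Indeed, $|pG_\sigma|\le C$ and $\int_{-1}^1dx/p\le CA^2$. A trajectory ending in $|x|\ge1$ stays there at all higher noise levels. Along it $\Gamma\le Ce^{-s^2/2}$, so $\Phi'\le C$, and this region contributes $O(1)$.

Thus $\|G_\sigma\|\asymp A$ on $[20,80]$. The operator-norm profile also varies by only a bounded factor there, since $R\asymp1$ and the flow within this window is uniformly bi-Lipschitz.

Normalize either version of $n=\sqrt{KR}$ so that $1\le n\le C$ on $[20,80]$. This function does not depend on $\sigma_{\max}$. Let $\mathcal C_{40}$ and $\mathcal C_{80}$ be the constants (13) for the two starting noise levels. Since $Z_n\ge20$ in both cases, the triangle inequality gives

$$
\mathcal C_{40}+\mathcal C_{80}\ge20\,\Bigl\|\int_{40}^{80}\frac{G_\sigma}{n}\,d\sigma\Bigr\|\ge cA .
$$

Together with (16), this proves (b). ∎

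## Appendix D. Balanced Data and Finite-Step Sampling

A family of vectors positively spans $\mathcal V$ exactly when it lies in no closed half-space through the origin. By compactness of the sphere, some finite subfamily then does so too, and this persists under small perturbations. With Lemma 3, this proves Theorem 3(b).

### D.1 Proof of Theorem 3(a)

Choose $\tau_0>0$ so that $g$ positively spans $\mathcal V$ on $[\tau_0,\sigma_{\max}]$. The vectors $\int ug\,d\sigma$, with $u$ continuous and positive, form a convex cone that lies in no half-space. This cone is all of $\mathcal V$.

Choose positive functions $u_1,\dots,u_m$ whose images are the vertices of a simplex containing a ball of radius $3\delta$ about the origin. For $\lambda$ in the standard simplex, put

$$
1/n_\lambda=\sum_i\lambda_iu_i,\qquad \mathcal A(\lambda)=\int\frac{g}{n_\lambda}\,d\sigma .
$$

Let $q^\lambda$ be the law at noise $\tau_0$ after the $N_1$-step quantile grid of $n_\lambda$. By Proposition 2, we can fix $N_1$ so that, for all $\lambda$,

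$$
\Bigl|\frac{N_1}{Z_{n_\lambda}}\bigl(q^\lambda(B_j(\tau_0))-w_j\bigr)_j-\mathcal A(\lambda)\Bigr|\le\delta. \tag{17}
$$

By Scheffé's lemma, $\lambda\mapsto q^\lambda$ is continuous into $L^1$. These laws are therefore uniformly absolutely continuous with respect to $p_{\tau_0}$.

Append a grid from $\tau_0$ to some $\tau>0$, independent of $\lambda$, with Euler map $\Psi$. Let $E_j$ be the set of $x$ for which $z_j$ is the unique nearest atom to $D_\tau(\Psi(x))$. Ties have measure zero, because $\langle D_\tau,z_i-z_j\rangle$ has nowhere vanishing gradient.

By (5) and $\|D_\tau-\mathrm{Id}\|_{L^2(p_\tau)}\le\tau\sqrt d$, the map $D_\tau\circ\Phi_{\tau_0\to\tau}$ converges in probability to $\Phi_{\tau_0\to0}$. Taking first $\tau$ small and then the appended grid fine makes every $p_{\tau_0}(E_j\triangle B_j(\tau_0))$ as small as we wish. So we can ensure (17) with $E_j$ in place of $B_j(\tau_0)$ and $2\delta$ in place of $\delta$.

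The rescaled weight error is now a continuous map within $2\delta$ of the affine bijection $\mathcal A$. By Brouwer's theorem it has a zero. At this $\lambda$, we have $q^\lambda(E_j)=w_j$ for all $j$.

Finally, append the two steps $\tau\to\epsilon\to0$. For $x\in E_j$, the first ends at $D_\tau(\Psi(x))+O(\epsilon)$. The second applies $D_\epsilon$, so the output tends to $z_j$ as $\epsilon\to0$. The outputs are bounded, so their law tends to $\mu$ in $W_2$. The number of steps does not depend on $\epsilon$. ∎

### D.2 Proof of Theorem 3(c)

**A nonzero defect.** Approximate the target by a finite measure $\mu_0$ in the open ball. Choose it with at least three atoms, a unique closest pair, and unequal weights on that pair. The radius $r_3$ exceeds half the least distance between atoms. So Proposition 3 gives a small $\sigma_*<\sigma_{\max}$ with $g(\sigma_*)\ne0$. By Lemma 3, every finite measure close enough to $\mu_0$ also has a nonzero mode defect at $\sigma_*$.

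**A closed chain.** Since $d\ge2$, there is a smooth simple closed curve in the open ball through the atoms of $\mu_0$. Near each atom, insert a long oscillation of small diameter, with length proportional to the atom's weight. Normalized arc length on the new curve is then as close to $\mu_0$ as we wish.

For large $m$, inscribe an equilateral closed polygon $z_1,\dots,z_m$ of side $\ell$. It exists by the intermediate value theorem, because $m$ successive chords of length $\ell$ cover arc length $m\ell(1+O(\ell^2))$. Nonadjacent vertices are at distance at least $1.5\ell$. The uniform measure on the vertices is close to $\mu_0$, so its defect $g^*=g(\sigma_*)$ is nonzero.

**A basis adapted to $g^*$.** For the edge from $z_e$ to $z_{e+1}$, let $b_e\in\mathcal V$ have entry $1$ at $e+1$ and $-1$ at $e$. Write $g^*=\sum_e\gamma_eb_e$. The coefficients are not all equal, and we may add a common constant to them.

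Choose an edge $e'$ with the largest coefficient and an edge $e''$ with the next largest distinct coefficient. Shift so that $\gamma_{e'}=-\gamma_{e''}>0$. Then no coefficient is zero.

Give both of these edges the label $1$, and label the others $2,\dots,m-1$. Put $u_1=b_{e'}-b_{e''}$, and let $u_i=b_e$ for the edge with label $i\ge2$. These vectors form a basis of $\mathcal V$, and

$$
g^*=\sum_ic_iu_i,\qquad c_1>0,\qquad c_i\ne0\ \text{ for all }i .
$$

**Perturbing the lengths.** The side lengths of a non-collinear closed polygon can be varied independently. Indeed, a linear relation among their differentials forces all sides to be parallel. Our polygon is not collinear, since a collinear equilateral closed polygon repeats a vertex.

Move the vertices so that edges with label $i$ have squared length $\ell^2-\epsilon i$. Fix $\epsilon>0$ so small that nonadjacent distances remain at least $1.4\ell$ and the coordinates of $g(\sigma_*)$ keep their signs. The latter is possible by Lemma 3. Among any three vertices two are nonadjacent, so $r_3\ge0.7\ell$.

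**Perturbing the weights.** Let $\beta$ be large. Define the weights through $\vartheta_e=\log(w_{e+1}/w_e)$ by

$$
\vartheta_e=-\operatorname{sign}(c_i)\,e^{-\beta i^2}\quad(e\ne e''\text{ with label }i),
\qquad
\vartheta_{e''}=-\sum_{e\ne e''}\vartheta_e .
$$

Then $\vartheta_{e''}=e^{-\beta}(1+o(1))$, and the weights tend to the uniform ones.

Define noise levels $\tau_1,\dots,\tau_{m-1}$ by $\epsilon/(8\tau_k^2)=2\beta k$. By (8), the flux at $\tau_k$ through an edge with label $i$ has magnitude comparable to

$$
\tau_k^{-1}\,e^{-\ell^2/(8\tau_k^2)}\,e^{\beta k^2}\,e^{-\beta(i-k)^2}.
$$

Label $k$ dominates as $\beta\to\infty$. Nonadjacent pairs and the remainder in Proposition 3, taken with $r=0.6\ell$, are exponentially smaller than this term. Therefore

$$
\frac{g(\tau_k)}{|g(\tau_k)|}\longrightarrow-\operatorname{sign}(c_k)\frac{u_k}{|u_k|}.
$$

Meanwhile $g(\sigma_*)$ tends to a vector whose coordinates have the signs of the $c_i$. These $m$ limits are the vertices of a simplex with the origin in its interior. For large $\beta$, the data distribution is thus balanced. All perturbations were arbitrarily small. ∎

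### D.3 Proof of Corollary 1

Distributions on the unit ball form a compact metric space under $W_2$. For a fixed grid, $q^\pi$ depends continuously on $\mu$, so $e_N$ is upper semicontinuous. For each $M$, the set

$$
\bigcup_{N\ge M}\{\mu:e_N(\mu)<\varepsilon_N\}
$$

is therefore open, and it is dense by Theorem 3. Intersect these sets over $M$. Atomless distributions of full support also form a residual set, so Baire's theorem gives the last claim. ∎

### D.4 Proof of Proposition 4

Here $D=\tanh u$ with $u=sy+\frac12\log(w_+/w_-)$. Along exact trajectories,

$$
u''=2\tanh u+s\,\operatorname{sech}^2(u)\,u' .
$$

If $u$ and $u'$ ever have the same weak sign and are not both zero, they acquire and keep the same strict sign. That trajectory and its neighbors then converge to the same atom.

This cannot happen on the trajectory $y_*$ that separates the basins. Since $u(0)>0$, it follows that $u>0>u'$ along $y_*$. Hence $y_*''=\operatorname{sech}^2(u)\,u'<0$ for all $s>0$.

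If $s_{N-1}<s_0+1$, then seeds $y_0\in[-1,1]$ end a fixed distance from both atoms, and $W_2\ge c$.

Otherwise, let $\hat y_k$ be the Euler trajectory with $\hat y_{N-1}=y_*(s_{N-1})$, and put $\delta_k=y_*(s_k)-\hat y_k$. Each step is increasing, with slope at most $1+\eta_ks_k$. Backward induction gives

$$
\delta_k\ge\frac{1}{1+\eta_ks_k}\Bigl(\delta_{k+1}+\int_{s_k}^{s_{k+1}}(s_{k+1}-s)\,|y_*''|\,ds\Bigr)\ge0 .
$$

Keeping only the steps with $s_k<s_0+1$, we obtain $\delta_0\ge c\sum\min(\eta_k,1)^2\ge c/N$.

Every seed above $\hat y_0$ has $u>0$ at the last evaluation, so its output is positive. The output law therefore has mass at least $w_++c/N$ on $(0,\infty)$. The excess must travel distance at least one, which gives $W_2^2\ge c/N$. ∎
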